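\documentclass[10pt,conference,compsocconf,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\SetKwProg{Proc}{Procedure}{}{}
\begin{document}
\title{Matching-Based Core Maintenance in Dynamic Graphs:\\ A Short Proof by Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Core maintenance is the problem of repairing the core numbers of a graph after its edges change. Wang, Yu, Jin, Hua, Shi and Xie gave parallel algorithms that process a batch of insertions, or a batch of deletions, one matching at a time. We give a short proof of their correctness and running time theorem. Each new core lies between two consecutive old cores, so each processor can be analyzed on its own as a peeling process. The proof covers their algorithms, with two misprints corrected and with scratch arrays cleared only where they were used, and it removes one term from their bound on the parallel time. We also show that matchings are not needed to attain the bound. If the vertices are stored in lists by core number, a single round of peeling attains it, even for a batch that mixes insertions and deletions, at the price of more processors and scratch memory.
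\end{abstract}

\section{Introduction}
The core number of a vertex is the largest $k$ for which the vertex lies in a subgraph of minimum degree at least $k$. It is a standard measure of how deeply a vertex sits in a dense part of a network \cite{Seidman}. In a fixed graph, all core numbers can be found in linear time by \emph{peeling}, that is, by repeatedly removing vertices of small degree \cite{MB,BZ}. When edges appear and disappear, one would rather repair the stored values than compute them again.

Wang et al.\ \cite{Wang} perform this repair in parallel for a batch $E'$ of insertions or of deletions. They split $E'$ into matchings, apply one matching per round, and assign one processor to each core number concerned. Their main result (Theorem~8 of \cite{Wang} for insertions and Theorem~9 for deletions) is that these algorithms are correct and run in time
\begin{equation}\label{eq:target}
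O\Big(|E'|\,|V'|+\Delta\max_{S\subseteq E'}\{m_S+L_S\,n_S\}\Big).
\end{equation}
Here $V'$ is the set of endpoints of $E'$, and $\Delta$ is the largest number of edges of $E'$ at one vertex. The other parameters are recalled in Section~\ref{sec:problem}.

A proof faces two difficulties. First, all processors work from the old core numbers, although a change made by one of them might seem to affect the next. Second, each processor explores only some of the vertices assigned to it. The analysis in \cite{Wang} traces every change back to an updated edge along a $K$-path tree, applies the edges of different core numbers one group after another, and counts repeated visits to vertices.

We compare whole cores instead of tracing changes. After a matching is applied, each new core is enclosed between two consecutive old cores, and only vertices of a single old core number are in doubt. This is true however the other vertices move, so the first difficulty does not arise. The second is settled by the maximality of a core, used once in the new graph and once in the old one.

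Our results, all in the shared-memory model of Section~\ref{sec:problem}, are the following.
\begin{itemize}
\item We prove both theorems of \cite{Wang} for the algorithms given there, read as specified in Section~\ref{sec:problem}. The proof uses two elementary lemmas and one counter invariant. It needs no path trees, no ordering of the processors and no count of repeated visits, and it shows that the term $L_Sn_S$ in \eqref{eq:target} can be dropped.
\item We give a still shorter route to the bound itself. If the vertices are kept in lists by core number, one parallel round of peeling handles any batch in time $O(|E'|+\Delta m_\emptyset)$. This needs no edge coloring, but it uses a processor for every possible core number and $O(\Delta|V|)$ scratch memory.
\end{itemize}

Section~\ref{sec:relate} discusses earlier work and Section~\ref{sec:problem} fixes the notation and the model. Section~\ref{sec:basis} contains the two lemmas. Insertions and deletions are treated in Sections~\ref{sec:in} and~\ref{sec:de}, and the one-round algorithm in Section~\ref{sec:one}. Section~\ref{sec:conclusion} concludes.

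\section{Related Work}\label{sec:relate}
In static graphs, peeling and its justification (Lemma~\ref{lem:peel} below) are classical \cite{Seidman,MB,BZ}. Bounds on core numbers were used by Cheng et al.\ \cite{Cheng} to peel one range of values at a time, and by Bonchi et al.\ \cite{Bonchi} to split a decomposition into independent subproblems. Section~\ref{sec:one} applies that idea with bounds supplied by the old graph.

In dynamic graphs, Li et al.\ \cite{Li} and Sar{\i}y\"uce et al.\ \cite{Sar} showed that one edge changes core numbers by at most one, and only among vertices of one core number. Peeling those vertices while the higher core stays fixed is the subcore method of \cite{Sar}, and the searches in \cite{Wang} adapt its traversal method. The bound of one was extended to matchings in \cite[Lemmas 4 and 5]{Wang}. Our Lemma~\ref{lem:nest} is the same degree count, stated as an inclusion and for any $\Delta$. Other admissible batches were studied in \cite{Superior,Hua}, and the device of adjoining the higher core to a subgraph appears in the proof of \cite[Lemma 1]{Superior}. Our contribution is to reduce the whole analysis to these familiar facts. We compare with the preprint \cite{Wang} and have not checked the proofs in its journal version \cite{Jin} or in \cite{Hua}.

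Guo and Sekerinski \cite{Guo} simplified the order-based method of \cite{Zhang} and its correctness proof, and extended it to batches of insertions. Their argument maintains a peeling order and takes the single-edge theorems as given. We need neither. Parallel algorithms with polylogarithmic bounds are known for approximate core numbers \cite{Liu,DeMan}, whereas the values here are exact.

\section{Problem Definitions}\label{sec:problem}
All graphs are simple and undirected, on a common vertex set $V$. We write $d_G(v,X)$ for the number of neighbors of $v$ in $X\subseteq V$ in the graph $G$, and $d_G(v)=d_G(v,V)$.

\begin{definition}[\textbf{Cores and Shells}]
For an integer $t$, the \emph{core} $C_t(G)$ is the union of all sets $X$ such that $d_G(v,X)\ge t$ for every $v\in X$. The union has this property too, so it is the largest such set. In particular, $C_t(G)=V$ for $t\le0$. The \emph{core number} $core_G(v)$ is the largest $t$ with $v\in C_t(G)$. The \emph{shell} $V_k(G)$ consists of the vertices of core number $k$.
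\end{definition}

Cores are required to be connected in \cite{Wang}. Passing to a component shows that the core numbers are the same.

\begin{definition}[\textbf{Core Maintenance}]
The input is a graph $G$, its core numbers, and a nonempty batch $E'$ of new edges to insert (the \emph{incremental} problem) or existing edges to delete (the \emph{decremental} problem). The task is to store the core numbers of the resulting graph.
\end{definition}

For $S\subseteq E'$, let $G_S$ be the graph obtained by applying the updates in $S$. Let $\mu(G)$ be the maximum, over $k$, of the number of edges of $G$ that have an endpoint in $V_k(G)$. Then
\begin{equation}\label{eq:volume}
\sum_{v\in V_k(G)}d_G(v)\le 2\mu(G)\qquad\text{for every }k.
\end{equation}
In the decremental case, the parameter $m_S$ of \eqref{eq:target} is $\mu(G_S)$. In the incremental case it also counts the edges at neighbors of a shell. In both cases $\mu(G_S)\le m_S$. The parameter $n_S$ is the size of a largest shell of $G_S$, and $L_S\ge0$ (called $F_R$ for deletions in \cite{Wang}) bounds the excess of a counter over a core number. We will not need these last two.

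\smallskip
\textbf{Model.} Processors share memory and may read it concurrently. As in \cite{Wang}, a parallel loop costs as much as its slowest iteration. Graphs are stored as adjacency lists, and an edge is inserted or deleted in constant time (a deleted edge comes with pointers to its entries). Scratch arrays are allocated beforehand and are zero between calls.

The pseudocode of \cite{Wang} is restated below with three clarifications.
\begin{enumerate}
\item The \emph{level} of an edge is the smaller core number of its endpoints. The definition in \cite{Wang} says ``larger'', but its lemmas and searches use the smaller one.
\item The decremental algorithm processes every color. Its printed loop condition omits the last one.
\item Each processor collects its output, writes its new core numbers and clears its scratch entries using a list of the vertices it touched. The time analysis of \cite{Wang} likewise charges for no pass over all of $V$.
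\end{enumerate}

The algorithms begin by splitting $E'$ into at most $\Delta+1$ matchings, which the edge coloring algorithm of Misra and Gries \cite{MG} does in time $O(|E'|\,|V'|)$. This is the only outside result we use, and only because the algorithms prescribe it. A greedy coloring with $2\Delta-1$ colors would give the same bounds.

\section{Theoretical Basis}\label{sec:basis}
The first lemma says how a core is recognized, and the second says where to look for it.

\begin{lemma}[Peeling]\label{lem:peel}
Let $C=C_t(H)$ for a graph $H$, and let $X,Q\subseteq V$ with $C\subseteq Q$.

$(i)$ If $d_H(v,X\cup C)\ge t$ for all $v\in X$, then $X\subseteq C$.

$(ii)$ If $d_H(v,Q)<t$, then $C\subseteq Q\setminus\{v\}$.

$(iii)$ If $d_H(v,Q)\ge t$ for all $v\in Q\setminus C$, then $Q=C$.
\end{lemma}
\begin{IEEEproof}
In $(i)$, every vertex of $X\cup C$ has at least $t$ neighbors in $X\cup C$, and $C$ is the largest such set. Part $(ii)$ holds because a vertex of $C$ has at least $t$ neighbors in $C\subseteq Q$. Part $(iii)$ is $(i)$ with $X=Q\setminus C$.
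\end{IEEEproof}

\begin{lemma}[Nesting]\label{lem:nest}
If $G$ and $H$ differ in at most $\Delta$ edges at each vertex, then for every integer $t$,
\[
C_{t+\Delta}(G)\subseteq C_t(H)\subseteq C_{t-\Delta}(G).
\]
\end{lemma}
\begin{IEEEproof}
A vertex of $C_{t+\Delta}(G)$ loses at most $\Delta$ of its neighbors in that set on passing to $H$, so it keeps at least $t$. This gives the first inclusion. Exchanging $G$ and $H$ gives the second.
\end{IEEEproof}

\smallskip
\textbf{A single round.} Let a matching $M$ turn $G$ into $H$, and fix $k\ge0$. Write $V_k=V_k(G)$, let $E_k$ be the set of edges of $M$ whose level in $G$ is $k$, and put
\[
A=C_{k+1}(G),\qquad
T=\begin{cases}C_{k+1}(H)&\text{if $M$ is inserted,}\\ C_k(H)&\text{if $M$ is deleted.}\end{cases}
\]
Adding edges cannot shrink a core. Together with Lemma~\ref{lem:nest} for $\Delta=1$, this gives in both cases
\begin{equation}\label{eq:sandwich}
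A\subseteq T\subseteq C_k(G)=A\cup V_k.
\end{equation}
The same two facts show that core numbers move by at most one, upward for insertions and downward for deletions. So the vertices of $V_k$ that rise are those of $T\setminus A$, and the vertices of $V_k$ that fall are those of $V_k\setminus T$. Processor $k$ only has to find $T$, and \eqref{eq:sandwich} lets it do so without reference to any other processor.

From now on, ``neighbor'' refers to $H$ unless stated otherwise. For $v\in V_k$, the \emph{superior degree} of \cite{Wang} is $SD(v)=d_H(v,C_k(G))$.

\section{Incremental Core Maintenance}\label{sec:in}
\textbf{Algorithm.} Algorithm~\ref{alg:main} is the outer loop, and Algorithm~\ref{alg:ins} is the search run by processor $k$. The search uses the candidate set $P$ and the \emph{constraint superior degree} $CSD$, given by
\[
P=\{v\in V_k:SD(v)>k\},\quad CSD(v)=d_H(v,A\cup P).
\]
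All counters $cd[v]$ start at zero, and no vertex is initially visited or removed.

\begin{algorithm}[t]
\caption{MatchingInsert \cite{Wang}}\label{alg:main}
split $E'$ into at most $\Delta+1$ matchings\;
\ForEach{matching $M$}{
  insert $M$ and group its edges by level\;
  \ForEach{$k$ with $E_k\ne\emptyset$, in parallel}{
    $D_k\gets$ K-MatchingInsert$(E_k)$\;
  }
  once all searches end, each processor $k$ adds $1$ to the core numbers in $D_k$\;
}
\end{algorithm}

\begin{algorithm}[t]
\caption{K-MatchingInsert$(E_k)$ \cite{Wang}}\label{alg:ins}
compute $SD$ on the components of $H[V_k]$ that contain an endpoint of $E_k$\;
\ForEach{$e\in E_k$}{
  choose an endpoint $r\in V_k$ of $e$, its \emph{root}\;
  \lIf{$r$ is not visited}{Visit$(r)$}
  \While{the main stack is not empty}{
    pop $v$\;
    \uIf{$cd[v]>k$}{Visit each unvisited neighbor of $v$ in $P$\;}
    \ElseIf{$v$ is not removed}{Remove$(v)$\;}
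  }
}
\Return the vertices that are visited and not removed\;
\Proc{Visit$(v)$}{
  mark $v$ visited and push it on the main stack\;
  $cd[v]\gets cd[v]+CSD(v)$\;
}
\Proc{Remove$(u)$}{
  mark $u$ removed and push it on a second stack\;
  \While{the second stack is not empty}{
    pop $v$\;
    \ForEach{neighbor $w\in V_k$ of $v$}{
      $cd[w]\gets cd[w]-1$\;
      \If{$cd[w]=k$ and $w$ is not removed}{
        mark $w$ removed and push it on the second stack\;
      }
    }
  }
}
\end{algorithm}

\smallskip
\textbf{Performance Analysis.} We first identify the output of one search.

\begin{lemma}\label{lem:ins}
Algorithm~\ref{alg:ins} returns $T\setminus A$, also when $E_k=\emptyset$.
\end{lemma}
\begin{IEEEproof}
Let $Q$ be the set of vertices of $A\cup P$ that have not been removed so far.

\emph{The search peels $Q$.} Every visited vertex lies in $P$, since a root has at least $k$ old neighbors in $C_k(G)$ and gains one more. Only visited vertices are removed, since an unvisited counter is negative after a decrement. Thus a removed vertex is counted in the $CSD$ of each of its neighbors in $V_k$, and it decrements each of their counters once. Hence
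\begin{equation}\label{eq:counter}
cd[v]\ge d_H(v,Q)\quad\text{for every visited }v,
\end{equation}
with equality outside calls of Remove. Initially $T\subseteq Q$, because by \eqref{eq:sandwich} each $v\in T\setminus A$ lies in $V_k$ and has $SD(v)\ge d_H(v,T)>k$. A vertex is removed only when its counter is at most $k$, so $T\subseteq Q$ throughout by Lemma~\ref{lem:peel}$(ii)$.

\emph{The output $W$ lies in $T\setminus A$.} Each $v\in W$ was popped with $cd[v]>k$, so all its neighbors in $P$ were visited, and its counter did not fall to $k$ afterward. At the end, therefore, $v$ has more than $k$ neighbors in $Q$, and all of them lie in $W\cup A\subseteq W\cup T$. Lemma~\ref{lem:peel}$(i)$ gives $W\subseteq T$, and $W\subseteq V_k$ is disjoint from $A$.

\emph{Nothing is missed.} The vertices of $U=T\setminus(A\cup W)$ lie in $P$ and were not removed, so they were never visited. In particular, none has a neighbor in $W$. Each therefore has more than $k$ neighbors in $U\cup A$. No edge from $U$ to $U\cup A$ belongs to $M$: it would have level $k$ and its root would lie in $U$, whereas all roots are visited. So $d_G(u,U\cup A)>k$ for all $u\in U$. Lemma~\ref{lem:peel}$(i)$, applied to the old graph $G$, gives $U\subseteq A$. Hence $U=\emptyset$.
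\end{IEEEproof}

\begin{theorem}\label{thm:ins}
In the model of Section~\ref{sec:problem}, Algorithm~\ref{alg:main} updates all core numbers after the insertion of $E'$ in time
\begin{equation}\label{eq:ours}
O\Big(|E'|\,|V'|+\Delta\max_{S\subseteq E'}\mu(G_S)\Big).
\end{equation}
In particular, it meets the bound \eqref{eq:target}.
\end{theorem}
\begin{IEEEproof}
During the searches, processor $k$ writes only to scratch entries of $V_k$, so the searches do not interfere. By Lemma~\ref{lem:ins}, $D_k$ is exactly the set of vertices of $V_k$ that rise, and no vertex of $V_k$ rises if $E_k=\emptyset$. So every round ends with correct core numbers.

Consider a round that applies $M$ to $G_S$. Applying $M$, bucketing its edges by level and starting the processors takes $O(|M|)$ time. Processor $k$ scans only adjacency lists of vertices in $V_k$, and each at most four times: for $SD$, for $CSD$, when the vertex leaves the main stack, and when it is removed. Its other work is proportional to these scans and to $|E_k|$. By \eqref{eq:volume}, the lists have total length at most $2\mu(G_S)+2|M|$. Thus the round takes $O(|M|+\mu(G_S))$ time. Summing over at most $\Delta+1$ rounds and adding the time of the coloring gives \eqref{eq:ours}.
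\end{IEEEproof}

\section{Decremental Core Maintenance}\label{sec:de}
\textbf{Algorithm.} MatchingDelete is Algorithm~\ref{alg:main} with three changes: it deletes $M$, it calls Algorithm~\ref{alg:del}, and it subtracts $1$ from the core numbers in $D_k$.

\begin{algorithm}[t]
\caption{K-MatchingDelete$(E_k)$ \cite{Wang}}\label{alg:del}
\ForEach{endpoint $r\in V_k$ of an edge of $E_k$}{
  Visit$(r)$; Test$(r)$\;
  \While{the stack is not empty}{
    pop $v$\;
    \ForEach{neighbor $w\in V_k$ of $v$}{
      Visit$(w)$; $cd[w]\gets cd[w]-1$; Test$(w)$\;
    }
  }
}
\Return the removed vertices\;
\Proc{Visit$(v)$}{
  \If{$v$ is not visited}{mark $v$ visited and set $cd[v]\gets SD(v)$\;}
}
\Proc{Test$(v)$}{
  \If{$cd[v]<k$ and $v$ is not removed}{mark $v$ removed and push it\;}
}
\end{algorithm}

\smallskip
\textbf{Performance Analysis.} Here the whole of $C_k(G)$ is peeled.

\begin{theorem}\label{thm:del}
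In the model of Section~\ref{sec:problem}, MatchingDelete updates all core numbers after the deletion of $E'$ within the time bound \eqref{eq:ours}, and hence within \eqref{eq:target}.
\end{theorem}
\begin{IEEEproof}
Fix a round and a value $k$, possibly with $E_k=\emptyset$. Let $Q$ be the set of vertices of $C_k(G)$ that have not been removed so far. A counter starts at $SD(v)$ and is decremented once for each removed neighbor, so \eqref{eq:counter} holds, with equality at the end. By \eqref{eq:sandwich} and Lemma~\ref{lem:peel}$(ii)$, we have $T\subseteq Q$ throughout.

At the end, take $v\in Q\cap V_k$. If $v$ is visited, its counter was tested after its last change, so $d_H(v,Q)\ge k$. If $v$ is not visited, it has no removed neighbor and is not an endpoint of $E_k$. It has then kept all its old neighbors in $C_k(G)$, and again $d_H(v,Q)\ge k$. The remaining vertices of $Q$ lie in $A\subseteq T$, so $Q=T$ by Lemma~\ref{lem:peel}$(iii)$. The output is therefore $V_k\setminus T$, the set of vertices of $V_k$ that fall.

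The search scans only adjacency lists of vertices in $V_k$, each at most twice. The rest follows as in Theorem~\ref{thm:ins}.
\end{IEEEproof}

Both searches move only within $H[V_k]$, starting from endpoints of $E_k$. So only vertices reachable in this way can change. This locality property, which \cite{Wang} establishes first and expresses through path trees, is here a consequence of correctness.

\section{Core Maintenance without Matchings}\label{sec:one}
Lemma~\ref{lem:nest} applies just as well to a whole batch. If only the bound \eqref{eq:target} is wanted, the coloring, the rounds and the searches can all be discarded.

\smallskip
\textbf{Algorithm.} Let $E'$ be any nonempty batch, possibly containing both insertions and deletions. Let $H=G_{E'}$, and let $K$ be the largest core number of $G$. We assume that the shells $V_1(G),\dots,V_K(G)$ are stored as lists. Algorithm~\ref{alg:band} produces these lists for $H$, so they remain available for the next batch. Vertices that are isolated in both graphs keep core number $0$, and we omit them from $V$. The remaining vertices of $V_0(G)$ are endpoints of $E'$ and are listed in $O(|E'|)$ time.

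\begin{algorithm}[t]
\caption{BandUpdate}\label{alg:band}
apply all of $E'$, obtaining $H$\;
\ForEach{$t\in\{0,\dots,K+\Delta\}$, in parallel}{
  $B\gets\{v:|core_G(v)-t|\le\Delta\}$\;
  $Q\gets C_{t-\Delta}(G)$, represented implicitly\;
  \While{some $v\in B\cap Q$ has $d_H(v,Q)<t$}{remove $v$ from $Q$\;}
  \While{some $v\in B\cap Q$ has $d_H(v,Q)<t+1$}{remove $v$ from $Q$ and append it to the list $Y_t$\;}
}
once all loops end, each processor $t$ gives core number $t$ to the vertices of $Y_t$\;
\end{algorithm}

\smallskip
\textbf{Performance Analysis.} The bound now involves only the original graph.

\begin{theorem}\label{thm:band}
In the model of Section~\ref{sec:problem}, and given the shell lists of $G$, Algorithm~\ref{alg:band} updates all core numbers and shell lists in time $O(|E'|+\Delta\mu(G))$. It uses $K+\Delta+1$ processors and $O(\Delta|V|)$ scratch memory.
\end{theorem}
\begin{IEEEproof}
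By Lemma~\ref{lem:nest}, initially $C_t(H)\subseteq Q$ and
\[
Q\setminus B=C_{t+\Delta+1}(G)\subseteq C_{t+1}(H)\subseteq C_t(H).
\]
By Lemma~\ref{lem:peel}$(ii)$ and $(iii)$, the first loop ends with $Q=C_t(H)$ and the second with $Q=C_{t+1}(H)$. Hence $Y_t=V_t(H)$. No new core number exceeds $K+\Delta$, again by Lemma~\ref{lem:nest}.

Processor $t$ keeps a removal flag and the value $d_H(v,Q)$ for each $v\in B$, in slot $t-core_G(v)$ of the $2\Delta+1$ slots of $v$. Membership in $Q$ is decided from the old core number and the flag. With a stack of the vertices below the current threshold, both loops take time linear in $\sum_{v\in B}(1+d_H(v))$. Every vertex has an edge in $G$ or in $E'$, and $B$ consists of at most $2\Delta+1$ shells, so this sum is $O(|E'|+\Delta\mu(G))$ by \eqref{eq:volume}. Since $K\le\mu(G)$ and $\Delta\le|E'|$, starting the processors and assembling $B$ fit in the same bound.
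\end{IEEEproof}

As $\mu(G)\le m_\emptyset$, this time is within \eqref{eq:target}. The statement concerns parallel time only. Algorithm~\ref{alg:band} scans every shell, so its total work can far exceed that of the local searches.

\section{Conclusion}\label{sec:conclusion}
Matching-based core maintenance rests on one inclusion: a new core lies between two consecutive old ones. Given that inclusion, each processor performs ordinary peeling, and its time is bounded by the updated edges and the edges at one shell. This proves the incremental and decremental theorems of \cite{Wang} without the term $L_Sn_S$. Applied to a whole batch, the same argument gives the bound in one round when shell lists are kept. These are worst-case results, and we make no claim about which algorithm is faster in practice.

\begin{thebibliography}{99}
\bibitem{Seidman} S. B. Seidman, ``Network structure and minimum degree,'' \emph{Social Networks}, vol. 5, no. 3, 1983.
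\bibitem{MB} D. W. Matula and L. L. Beck, ``Smallest-last ordering and clustering and graph coloring algorithms,'' \emph{J. ACM}, vol. 30, no. 3, 1983.
\bibitem{BZ} V. Batagelj and M. Zaver\v{s}nik, ``An $O(m)$ algorithm for cores decomposition of networks,'' arXiv:cs/0310049, 2003.
\bibitem{Wang} N. Wang, D. Yu, H. Jin, Q.-S. Hua, X. Shi, and X. Xie, ``Core maintenance in dynamic graphs: A parallel approach based on matching,'' arXiv:1703.03900, 2017.
\bibitem{Cheng} J. Cheng, Y. Ke, S. Chu, and M. T. \"Ozsu, ``Efficient core decomposition in massive networks,'' in \emph{Proc. ICDE}, 2011.
\bibitem{Bonchi} F. Bonchi, A. Khan, and L. Severini, ``Distance-generalized core decomposition,'' in \emph{Proc. SIGMOD}, 2019.
\bibitem{Li} R.-H. Li, J. X. Yu, and R. Mao, ``Efficient core maintenance in large dynamic graphs,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol. 26, no. 10, 2014.
\bibitem{Sar} A. E. Sar{\i}y\"uce, B. Gedik, G. Jacques-Silva, K.-L. Wu, and \"U. V. \c{C}ataly\"urek, ``Incremental $k$-core decomposition: Algorithms and evaluation,'' \emph{VLDB J.}, vol. 25, no. 3, 2016.
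\bibitem{Superior} N. Wang, D. Yu, H. Jin, C. Qian, X. Xie, and Q.-S. Hua, ``Parallel algorithms for core maintenance in dynamic graphs,'' arXiv:1612.09368.
\bibitem{Hua} Q.-S. Hua et al., ``Faster parallel core maintenance algorithms in dynamic graphs,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 31, no. 6, 2020.
\bibitem{Jin} H. Jin, N. Wang, D. Yu, Q.-S. Hua, X. Shi, and X. Xie, ``Core maintenance in dynamic graphs: A parallel approach based on matching,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 29, no. 11, 2018.
\bibitem{Guo} B. Guo and E. Sekerinski, ``Simplified algorithms for order-based core maintenance,'' arXiv:2201.07103, 2022.
\bibitem{Zhang} Y. Zhang, J. X. Yu, Y. Zhang, and L. Qin, ``A fast order-based approach for core maintenance,'' arXiv:1606.00200, 2016.
\bibitem{Liu} Q. C. Liu, J. Shi, S. Yu, L. Dhulipala, and J. Shun, ``Parallel batch-dynamic algorithms for $k$-core decomposition and related graph problems,'' arXiv:2106.03824, 2021.
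\bibitem{DeMan} Q. De Man, L. Dhulipala, K. N. Gowda, and Z. Wang, ``Batch-dynamic coreness and applications with logarithmic work via balanced pressures,'' arXiv:2611.24905, 2026.
\bibitem{MG} J. Misra and D. Gries, ``A constructive proof of Vizing's theorem,'' \emph{Inform. Process. Lett.}, vol. 41, no. 3, 1992.
\end{thebibliography}
\end{document}
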